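# The Price of Zero-Order Access in Corruption Robust Offline RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal et al. (2024) reduce corruption robust offline reinforcement learning from human feedback (RLHF) to a robust offline RL oracle. A first-order oracle reports the expected features of the policy it returns. A zero-order oracle reports only the policy and an estimate of the optimal value. We determine how much accuracy must be lost in the second case. For oracle error $f$, reward dimension $n$ and a budget of $Q\ge \mathrm{poly}(n/f)$ calls, the best black-box reduction loses
$$\Theta\Big(\min\Big\{1,\ f^{1/3}+(n/\log Q)^{1/4}\sqrt f\Big\}\Big),$$
with absolute constants. The cube root persists in dimension three, with exact values and unlimited calls. In particular, no black-box reduction attains the $O(\sqrt f)$ loss stated in earlier work. Our matching algorithm perturbs the reward along adaptively chosen directions until the values determine the average features of the returned policies. We also show that the optimal exponent rises from $1/3$ to exactly $1/2$ when the planner can exploit known features and linear transitions.

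## 1 Introduction

RLHF fits a reward model to comparisons between trajectories and then optimizes a policy against it [CLB+17]. Offline data may be corrupted, and may reveal nothing about some directions of the reward. The usual response is pessimism: the learner builds a confidence set of rewards and seeks a policy that does well on all of them [ZJJ23, ZUK+24].

Mandal, Nika, Kamalaruban, Singla and Radanović [MNK+24] delegate this last step to an existing corruption robust RL method, treated as an oracle with error $f=f(\varepsilon)$ at corruption level $\varepsilon$. They state a loss of order $f$ for first-order oracles and of order $\sqrt f$ for zero-order oracles, and attribute the difference to the weaker access. They give no lower bound. This leads to our question: *if an RL method can be used only through the policies and values it returns, how much of its accuracy survives a reduction from RLHF?*

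| Access to the oracle | Planning error | Oracle calls |
|---|---|---|
| First-order (standard) | $O(f)$ | $O(f^{-2})$ |
| Zero-order, black-box | $\Theta(\min\{1,f^{1/3}+(n/\log Q)^{1/4}\sqrt f\})$ | $Q\ge\mathrm{poly}(n/f)$ |
| Zero-order, black-box | $\Theta(f^{1/3})$ | unlimited |
| Zero-order, known features and linear transitions | $\Theta_{H,d}(\sqrt f)$ | unlimited |

*Table 1: Here $H$ is the horizon, $d$ is the feature dimension, $n=Hd$, and values are scaled to $[-1,1]$. Only the last row hides factors that depend on $H$ and $d$.*

A pessimistic policy must cancel its exposure to uncertain reward directions. Two policies with nearly the same value can have very different exposures, and a zero-order oracle does not say which of them it returned. We quantify this obstacle as follows.

1. Every black-box reduction loses $\Omega(f^{1/3})$, even on clean data with relative condition number at most $2$. With $Q$ calls it also loses the second term in Table 1. It follows that Theorem 4.3 of [MNK+24] cannot hold for a general oracle.
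2. We give a reduction that matches both terms up to absolute constants. A polynomial-time variant loses $O(f^{1/3}+n^{1/4}\sqrt f)$. Thus, in fixed dimension, an oracle with error $\sqrt\varepsilon$ yields the rate $\varepsilon^{1/6}$, and no black-box reduction guarantees a better one.
3. If the transitions are linear in a known feature map, a planner can discard the oracle's policies and construct its own. The optimal exponent of $f$ is then $1/2$.

### 1.1 Related Work

**Corruption robust RL and RLHF**: Robust offline RL was studied in [ZCZS22, YYGZ23]. Our setting and the distinction between the two oracles come from [MNK+24], which [NMK+26] extends to Markov games. The pessimistic objective is due to [ZUK+24]. In the online setting, [WLJ23] reduce RLHF to reward-based RL with little overhead. We know of no earlier lower bound on the accuracy of zero-order reductions.

**Games and best responses**: Averaging best responses to a no-regret player is classical [FS99]. Its uses in apprenticeship learning and constrained RL assume that each policy's expected features can be estimated [AN04, SS07, MBD+19]. Carmon et al. [CJOS24] recover dual solutions through regularized best responses, which an oracle for linear rewards does not supply.

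**Optimization with inexact values**: Gaussian smoothing is developed in [NS17], and [LSV18] obtain subgradients from inexact values by bounding curvature on average. Risteski and Li [RL16] show that the error achievable in polynomial time for approximately convex minimization is $\min\{nf,n^{1/4}\sqrt f\}$, up to logarithms. That problem corresponds to finding the pessimistic *reward*, which for small $f$ is much easier than finding the *policy*. Our query lower bound borrows their idea of hiding a random direction. Geometrically, our upper bound constructs a convex combination of slices with small diameter, an object studied qualitatively in [GGMS87].

**Models from values**: Identifying transitions from optimal values or actions is studied in [LFG+26, Bat26]. Section 5 combines shaping rewards [NHR99] with the perturbed linear policies of Golowich and Moitra [GM24].

## 2 Preliminaries

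**Markov Decision Process**: We consider an episodic MDP with horizon $H$, initial distribution $\rho$ and transitions $P_h$. The state and action sets are finite, and no bound depends on their sizes. Given a feature map $\phi(s,a)\in\mathbb R^d$, let $\phi(\tau)\in\mathbb R^n$, with $n=Hd$, concatenate the features along a trajectory $\tau$. The reward of $\tau$ is $\langle\phi(\tau),\theta^\star\rangle$. We assume $\|\phi(\tau)\|\le L$ and $\|\theta^\star\|\le R$ in Euclidean norm, and put $B=LR$.

The MDP is *linear* [JYWJ20] if $\|\phi(s,a)\|\le1$ and $P_h(s'\mid s,a)=\langle\phi(s,a),\boldsymbol\mu_h(s')\rangle$, where $\|\sum_s v(s)\boldsymbol\mu_h(s)\|\le\sqrt d$ whenever $|v|\le1$. The standard normalization is then $L=\sqrt H$ and $R=\sqrt{Hd}$.

**Policy**: We allow mixtures of policies, drawn once per episode. Write
$$\lambda^\pi=\mathbb E_{\tau\sim\pi}\,\phi(\tau),\qquad V^\pi(\theta)=\langle\lambda^\pi,\theta\rangle,\qquad V(\theta)=\max_\pi V^\pi(\theta).$$
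The function $V$ is convex, positively homogeneous and $L$-Lipschitz.

### 2.1 Offline RLHF and Contamination Model

**Assumption 2.1** (Corrupted preferences). There are $N$ independent clean samples. Each consists of trajectories $\tau^0\sim\mu_0$ and $\tau^1\sim\mu_1$ and a label $o\in\{\pm1\}$ with $\mathbb P(o=1\mid\tau^0,\tau^1)=\sigma(\langle x,\theta^\star\rangle)$. Here $x=\phi(\tau^1)-\phi(\tau^0)$ and $\sigma$ is the sigmoid. An adversary then replaces at most $\varepsilon N$ samples.

Let $\Sigma^{\rm diff}_{\mu_0,\mu_1}=\mathbb E[xx^\top]$ and $\kappa=1/\sigma'(2B)$. As in [MNK+24], the learner knows the expected features $\lambda_{\rm ref}$ of a reference policy $\mu_{\rm ref}$. The *gap* of a policy $\tilde\pi$ to a target $\pi^\dagger$ is $V^{\pi^\dagger}(\theta^\star)-V^{\tilde\pi}(\theta^\star)$.

**Assumption 2.2** (Relative condition number). $\Sigma^{\rm diff}_{\pi^\dagger,\mu_{\rm ref}}\preceq\alpha\,\Sigma^{\rm diff}_{\mu_0,\mu_1}$.

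### 2.2 Oracles and Reductions

**Definition 2.3.** An *$f$-accurate zero-order oracle* is a measurable map that assigns to each $\theta$ with $\|\theta\|\le R$ a number $\widehat V(\theta)$ and a policy $\pi_\theta$ satisfying
$$|\widehat V(\theta)-V(\theta)|\le f,\qquad V^{\pi_\theta}(\theta)\ge V(\theta)-f.$$
An *$f$-accurate first-order oracle* returns such a policy together with a vector $\hat\lambda$ satisfying $\|\hat\lambda\|\le L$ and $\|\hat\lambda-\lambda^{\pi_\theta}\|\le f/R$.

The intended example is a robust offline RL method run on a fixed dataset.

**Definition 2.4.** A *black-box reduction* is a randomized algorithm that receives the features and labels of the samples, the vector $\lambda_{\rm ref}$, the state and action sets, and the numerical parameters. It calls the oracle adaptively, sees the returned policies in full, and may output any policy. It has no other access to $\phi$, $\rho$ or $P$.

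Algorithm 3 of [MNK+24] has this form.

### 2.3 Pessimistic Planning

For a nonempty closed convex subset $\Theta$ of the ball of radius $R$, define
$$J(\pi)=\min_{\theta\in\Theta}\langle\lambda^\pi-\lambda_{\rm ref},\theta\rangle,\qquad \bar J=\min_{\theta\in\Theta}\big\{V(\theta)-\langle\lambda_{\rm ref},\theta\rangle\big\}\ \ge\ \max_\pi J(\pi).$$
A *planner* is given $\Theta$, $\lambda_{\rm ref}$ and the oracle. The *planning error* of its output $\tilde\pi$ is $\max_\pi J(\pi)-J(\tilde\pi)$.

The following standard construction connects planning to RLHF. Project each observed $x$ onto the ball of radius $2L$, and let $\widehat{\mathcal L}(\theta)$ be the sample average of $-\log\sigma(o\langle x,\theta\rangle)$. Put
$$\zeta=2B\varepsilon+12B\sqrt{\frac{\log(2/\delta)}N},\qquad \Theta=\Big\{\theta:\|\theta\|\le R,\ \widehat{\mathcal L}(\theta)\le\min_{\|\theta'\|\le R}\widehat{\mathcal L}(\theta')+2\zeta\Big\}.\tag{1}$$

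**Lemma 2.5.** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta/2$, every policy with planning error $e$ for the set (1) has gap at most $e+\sqrt{8\alpha\kappa\zeta}$.

Dividing features by $L$ and parameters by $R$ divides all values and errors by $B$. We therefore take $L=R=1$ unless stated otherwise.

## 3 Limits of Zero-Order Access

Call an instance *benign* if it is a linear MDP with $H=1$, no sample is corrupted, and Assumption 2.2 holds with $\alpha=2$.

**Theorem 3.1.** Let $n\ge3$ and $0<f\le1$. For every black-box reduction, with any number of samples and calls, there are a benign instance and an $f$-accurate zero-order oracle on which the expected gap is at least $f^{1/3}/23$. The oracle's values are exact.

The instance places features on a parabolic arc of width $1$ and height about $f^{1/3}$. The data identify the reward in the direction of the height, but say nothing about the direction of the width. Because the arc is so flat, the oracle can slide every interior answer sideways by about $f^{1/3}$ while losing only $f$ in value. Mixing does not remove this common bias. The two endpoints are unbiased, but they lie about $f^{1/3}$ below the top of the arc.

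A limited budget creates a second obstacle.

**Theorem 3.2.** There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, $0<f\le1$ and $Q\ge1$. For every black-box reduction making at most $Q$ calls, there are a benign instance and an $f$-accurate zero-order oracle on which the expected gap is at least
$$c_0\min\Big\{1,\ f^{1/3}+\Big(\frac{n}{\log(2Q/f)}\Big)^{1/4}\sqrt f\Big\}.$$

Knowing the reward features does not by itself help.

**Proposition 3.3.** Suppose the transitions are not required to be linear. For $H=2$ and $d\ge3$, both theorems hold, up to constants, for all algorithms that know $\phi$, read the raw trajectories and call the oracle.

**Comparison with [MNK+24]**: Take $H=1$, $d=3$, $f(\varepsilon)=\sqrt\varepsilon$, $\delta=f$ and $N$ large. Their Theorem 4.3 would then give an expected gap of $O(\sqrt f)$ on benign instances. Their algorithm, with perturbations truncated as in their appendix, queries a ball of constant radius. By homogeneity, Theorem 3.1 applies to it with a different constant, and the two bounds conflict as $\varepsilon\to0$.

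The step that fails in their proof treats a near-optimal policy for the minimizing reward as a near-maximizer of $J$. Our lower bound concerns what follows from the oracle's accuracy alone, so a particular oracle may behave better.

## 4 An Optimal Reduction

This section does not need linear transitions. With a first-order oracle, planning follows the usual no-regret scheme.

> **Algorithm 1: Pessimistic Planning**
>
> 1. Choose $\theta_1\in\Theta$.
> 2. For $i=1,\dots,T$, obtain $(\pi_i,\hat\lambda_i)$ from the first-order oracle at $\theta_i$, and set $\theta_{i+1}=\mathrm{Proj}_\Theta\big(\theta_i-(\hat\lambda_i-\lambda_{\rm ref})/\sqrt T\big)$.
> 3. Return the uniform mixture $\tilde\pi$ of $\pi_1,\dots,\pi_T$.

**Lemma 4.1.** If all $T$ answers are $\beta$-accurate, then $J(\tilde\pi)\ge\bar J-3\beta-4/\sqrt T$.

It remains to build a first-order oracle from a zero-order one.

**Adaptive smoothing**: Fix $\theta$ with $\|\theta\|\le1$ and a target accuracy $\gamma$ with $0<f^{1/3}\le\gamma\le1/2$. Set
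$$t=f/\gamma,\qquad \nu=\gamma/\sqrt n.$$
Given unit vectors $w_1,\dots,w_k$, let $g$ be a standard Gaussian vector and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Define
$$Z_k=\nu g+t\sum_{j\le k}\xi_jw_j,\qquad F_k(y)=\mathbb E\,V(y+Z_k),$$
$$D_k(w)=\frac{F_k(\theta+tw)+F_k(\theta-tw)}2-F_k(\theta).$$

We will mix the oracle's policies for the rewards $\theta+Z_k$. The second difference $D_k(w)$ controls how far the oracle can move this mixture in direction $w$. When it is large, we add a random step along $w$. The next lemma shows that this process stops before the perturbation becomes harmful, in any dimension.

**Lemma 4.2.** If $D_{j-1}(w_j)\ge f$ for all $j\le k$, then $k\le\gamma^{-2}$ and $\mathbb E\|Z_k\|^2\le2\gamma^2$.

*Proof.* By construction, $F_j(\theta)=F_{j-1}(\theta)+D_{j-1}(w_j)$. Since $V$ is $1$-Lipschitz,
$$kf\le F_k(\theta)-F_0(\theta)\le t\,\mathbb E\Big\|\sum_{j\le k}\xi_jw_j\Big\|\le t\sqrt k.$$
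Hence $k\le t^2/f^2=\gamma^{-2}$. It follows that $\mathbb E\|Z_k\|^2=\gamma^2+kt^2\le\gamma^2+f^2/\gamma^4\le2\gamma^2$. ∎

Let $\mathcal N$ be a symmetric $1/2$-net of the unit sphere with $|\mathcal N|\le2\cdot5^n$.

> **Algorithm 2: First-Order Answers from a Zero-Order Oracle**
>
> 1. For $k=0,1,\dots,\lfloor\gamma^{-2}\rfloor$:
>    - From one batch of calls, compute estimates $\widehat F(\theta+tw)$ of $F_k(\theta+tw)$ for all $w\in\mathcal N\cup\{0\}$, each with error at most $3f$. Let $\widehat D(w)$ be the resulting second differences.
>    - If some $w\in\mathcal N$ has $\widehat D(w)\ge7f$, set $w_{k+1}=w$. Otherwise leave the loop.
> 2. Choose $\hat\lambda$ in the unit ball with $t\langle\hat\lambda,w\rangle\le\widehat F(\theta+tw)-\widehat F(\theta)+8f$ for all $w\in\mathcal N$.
> 3. Draw $O(\gamma^{-2}\log(2/\delta))$ copies $z$ of $Z_k$. Return $\hat\lambda$ and the uniform mixture of the policies $\pi_{\theta+z}$.

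The estimates in step 1 use importance sampling. If the loop runs out or step 2 is infeasible, the algorithm returns an arbitrary answer.

**Lemma 4.3.** With probability at least $1-\delta$, Algorithm 2 returns a $61\gamma$-accurate first-order answer. The number of calls is
$$O\Big(\gamma^{-2}f^{-2}\Big(n+\log\frac1{\gamma\delta}\Big)\,e^{nf^2/\gamma^4}\Big).$$
If $\gamma\ge n^{1/4}\sqrt f$, the same accuracy can be reached with $\mathrm{poly}(n,1/f,\log(1/\delta))$ calls, arithmetic operations and eigenvector computations.

We now restore the scale $B$.

**Theorem 4.4.** Let $0<f\le B$ and $Q\ge Cn^2(B/f)^8\log^2(2/\delta)$, where $C$ is a large absolute constant. There is a planner that makes at most $Q$ calls to an $f$-accurate zero-order oracle and, with probability at least $1-\delta/2$, has planning error
$$O\Big(\min\Big\{B,\ B^{2/3}f^{1/3}+\Big(\frac n{\log Q}\Big)^{1/4}\sqrt{Bf}\Big\}\Big).$$
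Under Assumptions 2.1 and 2.2, running it on the set (1) gives a black-box reduction. With probability at least $1-\delta$, the gap of this reduction is at most the same bound plus $\sqrt{8\alpha\kappa\zeta}$.

For $B=1$, $\varepsilon=0$, $\delta=f/2$ and large $N$, this matches Theorem 3.2, since $\log(2Q/f)=\Theta(\log Q)$ in the stated range. Letting $Q\to\infty$ matches Theorem 3.1. The efficient variant gives the following guarantee for linear MDPs.

**Proposition 4.5.** Suppose Assumptions 2.1 and 2.2 hold with the standard normalization, the oracle is $f(\varepsilon)$-accurate, and $N\ge\log(2/\delta)/\varepsilon^2$. There is a black-box reduction, running in polynomial time given projections onto $\Theta$, whose gap is with probability at least $1-\delta$
$$O\Big(d^{1/4}\sqrt{\alpha\kappa H\varepsilon}+H^{2/3}d^{1/3}f(\varepsilon)^{1/3}+H^{3/4}\sqrt{d\,f(\varepsilon)}\Big).$$

## 5 Known Features and Linear Transitions

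The lower bounds leave one case open: the planner knows $\phi$, and the transitions are linear in that same map. A linear reward can then cancel a Bellman backup, so value queries reveal information about the transitions. This improves the exponent, although a separation from first-order access remains.

**Theorem 5.1.** Suppose the MDP is linear and the planner knows $\phi$.

1. Under the standard normalization, finitely many calls to an $f$-accurate zero-order oracle suffice for planning error $O(H^{7/4}d^{5/4}\sqrt f)$. Only the returned values are used.
2. Let $H=1$, $d=3$, $L=R=1$ and $0<f\le1/16$. Every planner has expected planning error at least $\sqrt f/8$ on some instance, whatever its number of calls.

For the upper bound, the planner fits any linear MDP that agrees with the oracle's values. We show that this model also predicts the value of every greedy policy with Gaussian-perturbed weights. The planner then runs Algorithm 1 inside the model, using only such policies.

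## 6 Conclusion

We have determined, up to absolute constants, the accuracy lost by black-box reductions from robust offline RLHF to a zero-order RL oracle. A cube root is unavoidable. Once the budget exceeds a fixed polynomial, the dimension enters only through $n/\log Q$. An RL method that also reports the expected features of its policy avoids both losses.

As in [MNK+24], we assume that the oracle is accurate for every reward in a ball. Our lower bounds do not restrict methods that learn linear transitions directly from the data. Two questions remain open: whether Theorem 5.1(1) holds with polynomially many calls, and how far the polynomial threshold on $Q$ in Theorem 4.4 can be lowered.

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.5

Let $\mathcal L$ be the population loss of a clean sample. The function $-\log\sigma$ is $1$-Lipschitz, and its range on $[-2B,2B]$ has length $2B$. Corruption therefore changes the empirical loss by at most $2B\varepsilon$.

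For the clean sample, symmetrization and contraction bound the expected uniform deviation from $\mathcal L$ by $8B/\sqrt N$. McDiarmid's inequality adds $B\sqrt{2\log(2/\delta)/N}$. Thus $|\widehat{\mathcal L}-\mathcal L|\le\zeta$ on the ball with probability at least $1-\delta/2$.

On this event $\theta^\star\in\Theta$, because $\theta^\star$ minimizes $\mathcal L$. Every $\theta\in\Theta$ also satisfies $\mathcal L(\theta)-\mathcal L(\theta^\star)\le4\zeta$. Write $\Sigma=\Sigma^{\rm diff}_{\mu_0,\mu_1}$. Since $\nabla\mathcal L(\theta^\star)=0$ and $\nabla^2\mathcal L\succeq\Sigma/\kappa$ on the ball, we get $\|\theta-\theta^\star\|_\Sigma^2\le8\kappa\zeta$.

Now $\langle\lambda^{\tilde\pi}-\lambda_{\rm ref},\theta^\star\rangle\ge J(\tilde\pi)\ge J(\pi^\dagger)-e$. The gap is therefore at most
$$e+\max_{\theta\in\Theta}\langle\lambda^{\pi^\dagger}-\lambda_{\rm ref},\theta^\star-\theta\rangle\le e+\sqrt\alpha\,\max_{\theta\in\Theta}\|\theta^\star-\theta\|_\Sigma,$$
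by Jensen's inequality and Assumption 2.2. ∎

## B Missing Proofs from Section 3

Both constructions are single-state bandits. Put $m=n-2$. We first give each action a feature $\psi(a)$ in the unit ball of $\mathbb R\times\mathbb R^m$. Passing to $\phi(a)=(\psi(a),1)/\sqrt2$, and appending a zero to $\theta^\star$, makes the transition to a terminal state linear. An $f$-accurate oracle for $\psi$ gives one for $\phi$ that carries the same information, and gaps are divided by $\sqrt2$. We work with $\psi$ below.

Every instance contains actions $a_0$ and $a_1$ with features $(-1,0)$ and $(-1/2,0)$. The policy $\mu_0$ plays $a_0$, and $\mu_1=\mu_{\rm ref}$ plays $a_1$. The first coordinate of $\theta^\star$ is always $1/2$, so the data have the same law in all instances. The target has feature $(b,0)$ with $0\le b\le1/8$. Hence Assumption 2.2 holds with $\alpha=(1+2b)^2\le2$.

### B.1 Proof of Theorem 3.1

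**Instances.** We use only two coordinates. Let $k=\lceil f^{-1/3}\rceil$ and
$$z_j=\tfrac12\big(-j^2/k^3,\ j/k\big),\qquad -k\le j\le k.$$
Draw a uniform sign $\omega$. Two actions $e_\pm$ have features $z_{\pm k}$. For $-k\le j<k$, action $b_j$ has feature $z_j$ if $\omega=-1$, and $z_{j+1}$ if $\omega=1$. The set of features does not depend on $\omega$, so neither does $V$.

**Oracle.** Given $\theta$, the oracle returns the exact value. If one of $a_0,a_1,e_+,e_-$ is optimal, it returns the first such action. Otherwise it takes the least $j$ for which $z_j$ is optimal, which satisfies $|j|<k$, and returns $b_j$. Writing $v_i=\langle z_i,\theta\rangle$, we have
$$v_j-v_{j+1}\le(v_j-v_{j+1})+(v_j-v_{j-1})=\theta_1/k^3\le f.$$
The same oracle is thus $f$-accurate for both signs. The reduction's output is independent of $\omega$.

**Gap.** Let $\theta^\star=(1/2,-\omega/2)$. The target is the action with feature $z_0=0$, and its value is $0$. Averaged over $\omega$, the value of $b_j$ is at most
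$$\frac12\Big(\frac j{4k}-\frac{j+1}{4k}\Big)=-\frac1{8k}.$$
The average value of $e_\pm$ is $-1/(4k)$, and $a_0,a_1$ have value at most $-1/4$. For one of the signs, the expected gap is therefore at least $1/(8k)\ge f^{1/3}/16$. Finally, $16\sqrt2<23$. ∎

### B.2 Proof of Theorem 3.2

**Instances.** Put
$$c=\min\Big\{\frac14,\ \Big(\frac{mf^2}{128\log(32Q/f)}\Big)^{1/4}\Big\}.$$
Let $U$ be a finite $1/2$-net of the unit sphere in $\mathbb R^m$ that contains $\{\pm1/\sqrt m\}^m$. Then $r(u):=\max_{v\in U}\langle v,u\rangle\ge\|u\|/2$.

Draw $w$ uniformly from $\{\pm1/\sqrt m\}^m$, and draw an independent uniform sign $\omega$. Besides $a_0$ and $a_1$, the actions are:

- one action with feature $(0,v)$ for each $v\in U$;
- an apex with feature $(c,2cw)$;
- two actions $b_\pm$ with features $(\pm\omega c/2,0)$.

Mixing the apex with $(0,-w)$ gives the point $(c/(1+2c),0)$. The features of $b_\pm$ lie between this point and $(-1,0)$, so they do not affect $V$.

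**Oracle.** The *null bandit* omits $b_\pm$ and moves the apex to $(c,0)$. The *null answer* to a query is the optimal value and an optimal action of the null bandit, with a fixed tie rule that ranks the apex last. Our oracle gives the null answer whenever it is $f$-accurate, and an exact answer otherwise.

Fix a query $(\theta_1,u)$ in the unit ball. If $r(u)\ge2c$, then in both bandits the apex has value at most $c+2c\,r(u)\le r(u)$. The null answer is then exact.

If $r(u)<2c$, then $\|u\|<4c$. Only the apex has different values in the two bandits, so the null answer is $f$-accurate unless $2c|\langle w,u\rangle|>f$. By Hoeffding's inequality, this has probability at most
$$2\exp\Big(-\frac{mf^2}{128c^4}\Big)\le\frac f{16Q}.$$

Run the reduction on null answers. Its queries and output are independent of $(w,\omega)$. By a union bound, the real run agrees with this run except with probability $f/16$.

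**Gap.** Let $\theta^\star=(1/2,-w/2)$. The target $b_\omega$ has value $c/4$. The apex has value $-c/2$, and every other fixed action has nonpositive value on average over $(w,\omega)$. All values lie in $[-1,1]$, so some instance has expected gap at least $G_1=c/4-f/8$.

Appendix B.1 gives an instance with expected gap at least $G_2=f^{1/3}/16\ge f/16$. Hence
$$\max\{G_1,G_2\}\ge\frac{G_1+3G_2}4\ge\frac c{16}+\frac{f^{1/3}}{64}.$$
The theorem follows from $m\ge n/3$ and $\log(32Q/f)\le5\log(2Q/f)$. ∎

### B.3 Proof of Proposition 3.3

Take either family above in dimension $d$. Create one state for each feature vector that occurs in the family, and give every action at that state this vector as its feature. Add an initial state with zero features, from which each action leads deterministically to the state given by its bandit feature.

The feature map is now common to the family, and only the transitions vary. The raw data visit only the initial state and the states reached by $a_0$ and $a_1$, so they have the same law in all instances. Values depend only on the second block of $\theta$ and equal the bandit values. Both proofs apply unchanged. ∎

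## C Missing Proofs from Section 4

### C.1 Proof of Lemma 4.1

The set $\Theta$ has diameter at most $2$, and $\|\hat\lambda_i-\lambda_{\rm ref}\|\le2$. Projected online gradient descent with step $1/\sqrt T$ therefore has regret at most $4\sqrt T$. For every $\theta\in\Theta$,
$$\begin{aligned}\langle\lambda^{\tilde\pi}-\lambda_{\rm ref},\theta\rangle&\ge\frac1T\sum_i\langle\hat\lambda_i-\lambda_{\rm ref},\theta\rangle-\beta\\&\ge\frac1T\sum_i\langle\hat\lambda_i-\lambda_{\rm ref},\theta_i\rangle-\beta-\frac4{\sqrt T}\\&\ge\frac1T\sum_i\big(V(\theta_i)-\langle\lambda_{\rm ref},\theta_i\rangle\big)-3\beta-\frac4{\sqrt T}.\end{aligned}$$
Each term of the last sum is at least $\bar J$. ∎

### C.2 Proof of Lemma 4.3

Extend the oracle to all $y\ne0$ by querying $y/\|y\|$ and multiplying the value by $\|y\|$, and set $\widehat V(0)=0$. Both of its errors are then at most $f\|y\|$.

Consider a round $k$ in which the hypothesis of Lemma 4.2 holds, as it does for $k=0$. Condition on the past and write $Z,F,D$ for $Z_k,F_k,D_k$. Since $\mathbb EZ=0$, $\mathbb E\|Z\|^2\le1/2$ and $t\le1/4$,
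$$\mathbb E\|y+Z\|^2\le11/4\qquad\text{whenever }\|y-\theta\|\le2t.\tag{2}$$

**Estimating the values.** For $w\in\mathcal N\cup\{0\}$, let
$$Y_w=\widehat V(\theta+Z)\,\exp\Big(\frac{t\langle g,w\rangle}\nu-\frac{t^2\|w\|^2}{2\nu^2}\Big).$$
One oracle call gives a sample of every $Y_w$. Shifting the Gaussian and applying (2) gives
$$|\mathbb EY_w-F(\theta+tw)|=\big|\mathbb E(\widehat V-V)(\theta+tw+Z)\big|\le2f,$$
$$\mathbb EY_w^2\le e^{t^2/\nu^2}\,\mathbb E\big[\widehat V(\theta+2tw+Z)^2\big]\le4e^{nf^2/\gamma^4}.$$
The last step uses $|\widehat V(y)|\le(1+f)\|y\|$ and $f\le1/8$.

Apply median-of-means with a union bound over the net. With $O\big(e^{nf^2/\gamma^4}f^{-2}(n+\log\frac1{\gamma\delta})\big)$ fresh samples, it estimates all the means $\mathbb EY_w$ to within $f$, except with probability $\gamma^2\delta/4$. This gives the accuracy $3f$ required in step 1, and hence $|\widehat D-D|\le6f$ on $\mathcal N$.

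A selected direction therefore has $D(w)\ge f$, so the hypothesis of Lemma 4.2 passes to the next round. By that lemma, with probability at least $1-\delta/2$, the loop exits at some $k\le\gamma^{-2}$ with accurate estimates and with $\widehat D<7f$ on $\mathcal N$.

**Locating the mixture.** Let $\lambda(z)$ be the expected features of $\pi_{\theta+z}$, and put $\bar\lambda=\mathbb E\lambda(Z)$. For every unit vector $w$ and every $r>0$,
$$V(\theta+z+rw)\ge\langle\lambda(z),\theta+z+rw\rangle\ge V(\theta+z)-f\|\theta+z\|+r\langle\lambda(z),w\rangle.\tag{3}$$
Taking $r=t$ and averaging gives $t\langle\bar\lambda,w\rangle\le F(\theta+tw)-F(\theta)+2f$. Thus $\bar\lambda$ is feasible in step 2.

Add the constraint for $\hat\lambda$ at $w$ to the constraint for $\bar\lambda$ at $-w$. This gives
$$t\langle\hat\lambda-\bar\lambda,w\rangle\le2\widehat D(w)+16f\le30f\qquad(w\in\mathcal N).$$
Since $\mathcal N$ is a $1/2$-net, $\|\hat\lambda-\bar\lambda\|\le60\gamma$.

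**Value of the mixture.** We have $\langle\lambda(z),\theta\rangle\ge V(\theta+z)-f\|\theta+z\|-\|z\|$. By Jensen's inequality,
$$\langle\bar\lambda,\theta\rangle\ge V(\theta)-2f-\sqrt2\,\gamma\ge V(\theta)-2\gamma.$$
The features of the mixture $\pi$ in step 3 are an average of independent vectors in the unit ball with mean $\bar\lambda$. A second moment bound and McDiarmid's inequality give $\|\lambda^\pi-\bar\lambda\|\le\gamma$ with probability at least $1-\delta/2$. Then $V^\pi(\theta)\ge V(\theta)-3\gamma$ and $\|\hat\lambda-\lambda^\pi\|\le61\gamma$. Summing the calls over the rounds proves the first claim.

**The efficient variant.** Suppose $\gamma\ge n^{1/4}\sqrt f$, which is equivalent to $t\le\nu$. Gaussian integration by parts gives
$$\nabla F(\theta)=\frac{\mathbb E[V(\theta+Z)\,g]}\nu,\qquad A:=\nabla^2F(\theta)=\frac{\mathbb E[V(\theta+Z)(gg^\top-I)]}{\nu^2}.$$
Test these identities against a unit vector and apply Cauchy–Schwarz with (2). Replacing $V$ by $\widehat V$ changes the gradient by at most $2f/\nu\le2\gamma$. It changes the Hessian by at most $3f/\nu^2\le3f/t^2$ in operator norm.

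All entries have polynomially bounded variance. Entrywise median-of-means with polynomially many calls therefore yields, with the same failure probability as before, a vector $\hat\lambda$ and a symmetric matrix $\widehat A$ such that
$$\|\hat\lambda-\nabla F(\theta)\|\le3\gamma,\qquad\|\widehat A-A\|\le4f/t^2.$$

Replace steps 1 and 2 by the following rule. If the top eigenvalue of $\widehat A$ is at least $8f/t^2$, take a corresponding unit eigenvector as $w_{k+1}$. Otherwise stop, and use the projection of $\hat\lambda$ onto the unit ball.

To analyze this rule, fix a unit vector $w$. Write $Z=sw+Z'$, where $s=\nu\langle g,w\rangle$ is independent of $Z'$, and let $p$ be the density of $s$. The function $v(y)=\mathbb EV(\theta+Z'+yw)$ is convex and Lipschitz, so $v''$ is a finite positive measure. Moreover,
$$q(r):=\frac{d^2}{dr^2}F(\theta+rw)=\int p(y-r)\,v''(dy),\qquad q(0)=w^\top Aw.$$

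*If $w$ is selected*, then $q(0)\ge4f/t^2$. For $|r|\le\nu$ we have $p(y-r)+p(y+r)\ge2e^{-1/2}p(y)$. Hence
$$D(w)=\frac12\int_0^t(t-r)\big(q(r)+q(-r)\big)\,dr\ge\frac{t^2q(0)}{2\sqrt e}\ge f,$$
and Lemma 4.2 continues to apply.

*If the loop stops*, then $q(0)\le12f/t^2$ for every $w$. Apply (3) with the variable step $r=t_s:=t/(1+|s|/\nu)$. Divide by $t_s$ and average over $Z'$, using
$$\frac{v(s+t_s)-v(s)}{t_s}\le v'(s)+v''([s,s+t_s])\quad\text{for almost every }s.$$
Averaging over $s$ then gives
$$\langle\bar\lambda-\nabla F(\theta),w\rangle\le\mathbb E\,v''([s,s+t_s])+\frac ft\,\mathbb E\big[\|\theta+Z\|(1+|s|/\nu)\big].$$

The second term is at most $4\gamma$ by Cauchy–Schwarz. For the first term, suppose $s\le y\le s+t_s$. Then $y^2-s^2\le2|s|t_s+t_s^2\le2\nu^2$, so $p(s)\le e\,p(y)$. Also $s\in[y-t,y]$. By Fubini's theorem, the first term is at most $e\,t\,q(0)\le33\gamma$.

Thus $\|\bar\lambda-\nabla F(\theta)\|\le37\gamma$ and $\|\hat\lambda-\bar\lambda\|\le40\gamma$. Projection onto the unit ball does not increase this distance. The analysis of step 3 is unchanged. ∎

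### C.3 Proofs of Theorem 4.4 and Proposition 4.5

Rescale to $L=R=1$ and set
$$\gamma=\max\big\{f^{1/3},\ (2nf^2/\log Q)^{1/4}\big\}.$$
If $\gamma>1/2$, return any policy, since the planning error never exceeds $2$.

Otherwise run Algorithm 1 with $T=\lceil\gamma^{-2}\rceil$, answering each query by Algorithm 2 with failure probability $\delta/(2T)$. By Lemmas 4.1 and 4.3, the planning error is at most $187\gamma$. Since $e^{nf^2/\gamma^4}\le\sqrt Q$ and $\gamma\ge f^{1/3}$, the number of calls is $O(nf^{-4}\log(2/\delta)\sqrt Q)$. This is at most $Q$ when $C$ is large. Undoing the scaling and applying Lemma 2.5 proves the theorem.

For the proposition, use the efficient variant with $\gamma=\max\{f^{1/3},n^{1/4}\sqrt f\}$ in the rescaled units. Then substitute $B=H\sqrt d$, $n=Hd$ and $\zeta\le14B\varepsilon$. ∎

## D Missing Proofs from Section 5

### D.1 Proof of Theorem 5.1(1)

**Fitting a model.** Query the oracle on an $(f/L)$-net of the sphere of radius $R$. Choose any linear MDP $M'$ with feature map $\phi$ whose optimal values are within $f$ of all the answers. The true MDP $M$ is one such choice. Primes denote quantities in $M'$. By Lipschitz continuity and homogeneity,
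$$|V(\theta)-V'(\theta)|\le\eta\|\theta\|\quad\text{for all }\theta,\qquad\eta=4f/R.\tag{4}$$

**Backups of greedy values.** Let $G_w(s)=\max_a\langle\phi(s,a),w\rangle$. Applying (4) to the reward $w$ at step $1$ gives $|(\rho-\rho')G_w|\le\eta\|w\|$. We claim that for every policy $\pi$ and every $h<H$,
$$\big|\mathbb E_M^\pi\big[(P_h-P_h')G_w(s_h,a_h)\big]\big|\le4\sqrt d\,\eta\|w\|.\tag{5}$$

Write $P_hG_w=\langle\phi,b\rangle$ and $P_h'G_w=\langle\phi,b'\rangle$, where $\|b\|,\|b'\|\le\sqrt d\|w\|$. Let $S(v)=\max_\pi\mathbb E_M^\pi\langle\phi(s_h,a_h),v\rangle$, and define $S'$ likewise in $M'$.

The reward with $v$ at step $h$, $w$ at step $h+1$ and zero elsewhere has optimal value $S(v+b)$ in $M$ and $S'(v+b')$ in $M'$. Taking $v=-b'$ and then $v=-b$ in (4) gives
$$S(b-b')\le2\sqrt d\,\eta\|w\|,\qquad S'(b'-b)\le2\sqrt d\,\eta\|w\|.$$
Applying (4) to the reward $b'-b$ at step $h$ alone now gives $S(b'-b)\le4\sqrt d\,\eta\|w\|$. The bounds on $S(b-b')$ and $S(b'-b)$ prove (5).

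**Perturbed greedy policies.** Put $W=2\sqrt d\,B$ and $\nu=W\sqrt\eta$. For $\|\theta\|\le R$, the action-value functions of every Markov policy in $M'$ have the form $\langle\phi,u_h\rangle$, with $\|u_h\|\le R+\sqrt d\,B\le W$.

Call $\pi$ *perturbed greedy* if at step $h$ it maximizes $\langle\phi(s,a),w_h+\nu g\rangle$, where $\|w_h\|\le W$ and $g$ is a fresh standard Gaussian vector. The maximizing feature is almost surely the gradient of $w\mapsto G_w(s)$ at $w_h+\nu g$. By integration by parts, the state values of $\pi$ in $M'$ are
$$v_h(s)=\nu^{-1}\,\mathbb E\big[G_{w_h+\nu g}(s)\,\langle g,u_h\rangle\big].$$
Telescoping the Bellman equations gives
$$V^\pi(\theta)-V'^{\,\pi}(\theta)=(\rho-\rho')v_1+\sum_{h<H}\mathbb E_M^\pi\big[(P_h-P_h')v_{h+1}(s_h,a_h)\big].$$
By (5) and Cauchy–Schwarz, the absolute value of this difference is at most
$$\Delta:=4H\sqrt d\,\eta\,W(W+\nu\sqrt d)/\nu.$$
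The same bound holds for mixtures of perturbed greedy policies.

**Planning.** Run Algorithm 1 in $M'$, after rescaling. Answer each query with the perturbed greedy policy whose weights $w_h$ are the optimal action-value weights, together with its exact features in $M'$. The perturbation costs at most $2\nu\,\mathbb E\|g\|\le2\nu\sqrt d$ per step, so each answer is $2H\nu\sqrt d$-accurate in $M'$.

The proof of Lemma 4.1 uses only the norm bound on $\lambda_{\rm ref}$, so it applies in $M'$. For large $T$, it and (4) give
$$J(\tilde\pi)\ge J'(\tilde\pi)-\Delta\ge\bar J'-6H\nu\sqrt d-f-\Delta\ge\bar J-5f-6H\nu\sqrt d-\Delta.$$
If $d\eta\le1$, the planning error is therefore $O(H\sqrt d\,W\sqrt\eta)=O(H^{7/4}d^{5/4}\sqrt f)$. If $d\eta>1$, then $H\sqrt d\,W\sqrt\eta\ge2B$ and the bound is trivial. ∎

### D.2 Proof of Theorem 5.1(2)

Let $c=\sqrt f\le1/4$. There are two initial states $s_+,s_-$ and three actions $a\in\{-1,0,1\}$, with
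$$\phi(s_\pm,a)=\tfrac12\big(ca,\ \pm a,\ \sqrt2\big).$$
The constant coordinate makes the transition to a terminal state linear. For a uniform hidden sign $\omega$, let $\rho(s_\pm)=1/2\pm\omega c$. The reference policy plays $0$, and $\Theta=\{(1/2,u,0):|u|\le1/2\}$.

The oracle returns a greedy policy, which is optimal for both signs, and the value
$$\widehat V(\theta)=\tfrac14|c\theta_1+\theta_2|+\tfrac14|c\theta_1-\theta_2|+\theta_3/\sqrt2.$$
Its error is $\frac c2\big||c\theta_1+\theta_2|-|c\theta_1-\theta_2|\big|\le c^2=f$. Nothing the planner sees depends on $\omega$.

Let $p$ and $q$ be a policy's mean actions in $s_+$ and $s_-$. Then $J=(X-|Y|)/4$, where
$$X=c\Big(\frac{p+q}2+\omega c(p-q)\Big),\qquad Y=\frac{p-q}2+\omega c(p+q).$$
The average of $X$ over $\omega$ is $c(p+q)/2$, and the average of $|Y|$ is at least $c|p+q|$. Every output therefore has $\mathbb E_\omega J\le0$.

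A policy that knows $\omega$ can choose $(1/2+\omega c)p=(1/2-\omega c)q=1/2-c$. This gives $Y=0$ and $X=c(1-2c)\ge c/2$, so $\max_\pi J(\pi)\ge c/8$. For one of the two signs, the expected planning error is at least $\sqrt f/8$. ∎
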